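\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,latexsym}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newenvironment{pf}{\noindent{\it Proof. }}{\hfill$\Box$\smallbreak}
\newenvironment{pf*}[1]{\smallbreak\noindent{\it #1}}{\hfill$\Box$\smallbreak}
\newcounter{remark}
\newenvironment{rmk}{\refstepcounter{remark}\smallbreak\noindent
  {\em Remark \theremark.}}{\smallbreak}
\newcommand{\realR}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\allowdisplaybreaks

\begin{document}
\title{Order-Optimal Error Margins for Linear Quadratic Certainty Equivalence with Worst-Case Time-Varying Estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a linear plant with $n$ states whose Riccati solution, for unit cost weights, is bounded by $\beta^2I$. Let the feedback gain be computed from an estimate with spectral norm error at most $\rho$. Rantzer bounded the relative loss in one time step by a quantity of order $\beta^2\rho$. For $2\beta^2\rho<1$ we replace it by $\beta^2\rho^2\min\{n,4\beta^2\}/(1-2\beta^2\rho)^2$, and show for $\beta\ge2$ that the numerator is optimal up to an absolute constant.

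We then determine, up to absolute constants, the largest error for which every sequence of estimates gives a stable closed loop for every such plant. It is $\beta^{-2}/\min\{\sqrt n,\beta\}$, while the earlier guarantee was of order $\beta^{-4}$. The same question is settled when the estimates also obey a rate bound. The counterexamples are constrained only by the error and rate bounds, and are not claimed to come from a particular estimator.
\end{abstract}

\section{Introduction}
Since the work on self-tuning regulators \cite{astrom}, many adaptive controllers have been designed by certainty equivalence: the current parameter estimate is treated as exact. Such controllers can be destabilized by unmodeled dynamics \cite{rohrs}. Their analysis must also account for the variation of the gain, for instance by requiring it to be slow \cite{desoer}.

For linear quadratic control with a fixed estimate, the main tool is perturbation theory for the Riccati equation; see \cite{konstantinov} and the recent \cite{newton}. The excess cost was shown in \cite{mania} to be quadratic in the error. In \cite{simchowitz} it was bounded by $142\|P\|^8$ times the squared Frobenius error, for spectral errors up to $1/(54\|P\|^5)$, where $P$ is the Riccati solution. Sufficient conditions for stability under repeated gain updates appear in \cite{cohen,zhao,bartos}.

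Closest to this paper is the work of Rantzer \cite{rantzer}. Its main theorem is a one-step inequality for the optimal cost function of the true plant, valid for all estimates within distance $\rho$. The estimates may therefore vary arbitrarily. If the Riccati solution is bounded by $\beta^2I$, stability follows for $\rho$ up to order $\beta^{-4}$.

Here we sharpen that inequality and prove matching lower bounds. For a plant with $n$ states, the worst-case margin under arbitrary variation has order $\beta^{-2}/\min\{\sqrt n,\beta\}$. We also find, up to constants, how much a rate bound on the estimates enlarges the margin. The improved inequality comes from a trace identity for the derivative of the optimal gain. The lower bounds use plants with a non-decaying closed loop trajectory, so they do not depend on a choice of Lyapunov function.

\section{Notation}
For a matrix, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_F$ the Frobenius norm. For a vector, $|x|$ is the Euclidean norm, $|x|_\infty$ the maximum norm, $[x]_j$ the $j$th entry, and $|x|_P^2=x^\top Px$. The column formed by stacking $x$ and $u$ is written $(x,u)$. For sequences, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the norm and inner product of $\ell_2$. The semi-definite order is denoted by $\preceq$.

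\section{The Data-driven Riccati Equation}
Let $\Theta=\begin{bmatrix}A&B\end{bmatrix}\in\realR^{n\times(n+m)}$. Minimization of $\sum_t(|x_t|^2+|u_t|^2)$ subject to $x_{t+1}=Ax_t+Bu_t$ leads to
\begin{align}
  Q&=I+\Theta^\top P\Theta,&
  P&=\min_K\begin{bmatrix}I\\K\end{bmatrix}^\top Q\begin{bmatrix}I\\K\end{bmatrix}.
\label{eqn:ric}
\end{align}
By a solution we always mean one with $Q\succeq I$. We use the following standard facts \cite{lancaster,simchowitz}. A solution exists if and only if $(A,B)$ is stabilizable. It is then unique, and the minimizer $\bar K$ is stabilizing. The stabilizable pairs form an open set, on which $Q$, $P$ and $\bar K$ are smooth functions of $\Theta$.

With $R:=I+B^\top PB$, completion of squares gives
\begin{align}
  |x|^2+|u|^2+|Ax+Bu|_P^2&=|x|_P^2+|u-\bar Kx|_R^2.
\label{eqn:square}
\end{align}

Given correlation matrices $\Sigma_t\succ0$ and $\hat\Sigma_t$, the data-driven Riccati equation of \cite{rantzer} is
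\begin{align}
  \Sigma_t(Q_t-I)\Sigma_t&=\hat\Sigma_t^\top\min_K\left(\begin{bmatrix}I\\K\end{bmatrix}^\top Q_t\begin{bmatrix}I\\K\end{bmatrix}\right)\hat\Sigma_t.
\label{eqn:dataric}
\end{align}
This is \eqref{eqn:ric} for the estimate $\Theta_t:=\hat\Sigma_t\Sigma_t^{-1}$. We write $K_t$ for the minimizer and $\Delta_t:=\Theta_t-\Theta$ for the estimation error.

\section{Problem formulation}
The closed loop system is
\begin{align}
  x_{t+1}&=Ax_t+Bu_t+w_t,&u_t&=K_tx_t+\epsilon_t,
\label{eqn:loop}
\end{align}
with disturbance $w_t$ and excitation $\epsilon_t$. Throughout, $\beta>1$. As in \cite{rantzer}, the plant belongs to the class $\mathcal M_\beta$ of pairs for which \eqref{eqn:ric} has a solution $Q\preceq\beta^2I$. In particular $P\preceq\beta^2I$. The data are assumed to satisfy
\begin{align}
  \left\|\begin{bmatrix}A&B\end{bmatrix}-\hat\Sigma_t\Sigma_t^{-1}\right\|&\le\rho.
\label{eqn:err}
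\end{align}
If $\chi:=2\beta^2\rho(\rho+2)<1$, then \cite[Theorem~1]{rantzer} states that
\begin{align}
  (1+\theta)P&\succeq I+K_t^\top K_t+(A+BK_t)^\top P(A+BK_t)
\label{eqn:onestep}
\end{align}
with $\theta=\chi/(1-\chi)$. Stability is deduced when $\theta<\beta^{-2}$, which requires $\rho<1/(4\beta^4)$.

We ask how small $\theta$ can be, and for which $\rho$ the bound \eqref{eqn:err} guarantees stability. The second question is also studied under the additional constraint
\begin{align}
  \|\Theta_{t+1}-\Theta_t\|&\le\nu.
\label{eqn:rate}
\end{align}
Nothing else is assumed about the estimates. Our sufficient conditions thus apply to the controller of \cite{rantzer}, in which
\begin{align}
  \Sigma_{t+1}&=\lambda\Sigma_t+\varphi_t\varphi_t^\top,&
  \hat\Sigma_{t+1}&=\lambda\hat\Sigma_t+x_{t+1}\varphi_t^\top
\label{eqn:rls}
\end{align}
with $\varphi_t=(x_t,u_t)$ and $0<\lambda<1$.

\section{Main Results}
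We begin with the improved one-step inequality. All proofs are in the appendix.

\begin{thm}
Let $(A,B)\in\mathcal M_\beta$, and let $\Sigma_t\succ0$ and $\hat\Sigma_t$ satisfy \eqref{eqn:err} with $2\beta^2\rho<1$. Then \eqref{eqn:dataric} has a unique solution, and \eqref{eqn:onestep} holds with
\begin{align}
  \theta&=\frac{\min\{\tr(\Delta_t^\top P\Delta_t),\,4\beta^4\rho^2\}}{(1-2\beta^2\rho)^2}
  \le\frac{\beta^2\rho^2\min\{n,4\beta^2\}}{(1-2\beta^2\rho)^2}.
\label{eqn:theta}
\end{align}
\label{thm:onestep}
\end{thm}

\begin{rmk}
The range of $\rho$ is more than twice that of \cite[Theorem~1]{rantzer}, and the bound is smaller wherever both apply and $\rho>0$. Indeed, $\chi<1$ gives $\sqrt\theta<1$ and $\sqrt\theta\le\frac12\chi/(1-\chi)$.
\end{rmk}

\begin{rmk}
Quadratic dependence on $\rho$ is expected from \cite{mania,simchowitz}. The point of \eqref{eqn:theta} is the coefficient, which determines the stability margin.
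\end{rmk}

In the next two statements $z_t:=(x_t,K_tx_t)$, and sequence norms are taken over $t_0\le t<T$ for any $T>t_0$.

\begin{cor}
Consider \eqref{eqn:loop} with $(A,B)\in\mathcal M_\beta$. Suppose that \eqref{eqn:err} and $\|\Delta_t\|_F^2\le r\rho^2$ hold for $t\ge t_0$. (The choice $r=n$ is always valid.) If
\begin{align}
  \rho&<\frac1{\beta^2\left(2+\min\{\sqrt r,2\beta\}\right)},
\label{eqn:margin}
\end{align}
then $\alpha:=1-\beta^4\rho^2\min\{r,4\beta^2\}/(1-2\beta^2\rho)^2$ is positive and
\begin{align*}
  \|z\|&\le\frac1{\sqrt\alpha}|x_{t_0}|_P+\frac{2\beta^2}\alpha\|B\epsilon+w\|.
\end{align*}
\label{cor:gain}
\end{cor}

Larger errors can be allowed when the estimates move slowly. The relevant quantity is the product of error and rate.

\begin{thm}
Consider \eqref{eqn:loop} with $(A,B)\in\mathcal M_\beta$. Suppose that \eqref{eqn:err} and \eqref{eqn:rate} hold for $t\ge t_0$, with $20\beta^2\rho\le1$ and $100\beta^6\rho\nu\le1$. Then
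\begin{align*}
  \|z\|&\le2|x_{t_0}|_P+5\beta^2\|B\epsilon+w\|.
\end{align*}
\label{thm:rate}
\end{thm}

To combine the two conditions, define
\begin{align}
  \Gamma&:=\max\left\{\beta^2\rho,\ \beta^4\rho\min\{n\rho,\beta^2\rho,\beta^2\nu\}\right\}.
\label{eqn:Gamma}
\end{align}
If $\Gamma\le1/100$, then Corollary~\ref{cor:gain} or Theorem~\ref{thm:rate} applies, and the gain from $B\epsilon+w$ to $z$ is finite. The last theorem gives the converses.

\begin{thm}
There are absolute constants $c,C>0$ such that the following holds for all $n,m\ge1$, $\beta>1$, $\rho>0$ and $\nu\ge0$.
\begin{enumerate}
\item[(i)] If $\beta\ge2$ and $2\beta^2\rho<1$, there are $(A,B)\in\mathcal M_\beta$ and an estimate satisfying \eqref{eqn:err} for which \eqref{eqn:onestep} requires
\begin{align*}
  \theta&\ge c\,\beta^2\rho^2\min\{n,\beta^2\}.
\end{align*}
\item[(ii)] If $\rho>1-\sqrt{1-\beta^{-2}}$, there is $(A,B)\in\mathcal M_\beta$ with two estimates satisfying \eqref{eqn:err}, such that \eqref{eqn:dataric} has no solution for the first and gives a destabilizing gain for the second.
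\item[(iii)] If $\Gamma\ge C$, there are $(A,B)\in\mathcal M_\beta$ and a periodic sequence of stabilizable estimates satisfying \eqref{eqn:err} and \eqref{eqn:rate}, such that $x_{t+1}=(A+BK_t)x_t$ has a solution that does not tend to zero.
\end{enumerate}
\label{thm:lower}
\end{thm}

\begin{rmk}
Two constants in Theorem~\ref{thm:onestep} are optimal. By (ii), the factor $2$ in the condition $2\beta^2\rho<1$ cannot be replaced by a smaller absolute constant. The same is true of the unit coefficient of the trace in \eqref{eqn:theta}, by the scalar example \eqref{eqn:scalar} in the appendix.
\end{rmk}

\begin{rmk}
Suppose that $20\beta^2\rho\le1$ in (iii). Theorem~\ref{thm:rate} with $\nu=0$ then shows that each of the gains $K_t$ stabilizes the plant if it is held fixed. Stability is lost only because the gain varies.
\end{rmk}

\section{Concluding remarks}
Up to absolute constants, the largest error that guarantees stability throughout $\mathcal M_\beta$ is as follows.
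\begin{enumerate}
  \item For a fixed estimate it is $\beta^{-2}$.
  \item For arbitrarily varying estimates it is $\beta^{-2}/\min\{\sqrt n,\beta\}$. Take $r=n$ in \eqref{eqn:margin} and $\nu=2\rho$ in \eqref{eqn:Gamma}. The best margin valid in all dimensions is thus $\beta^{-3}$.
  \item If the estimates move by at most $\rho/\tau$ per step, with $\tau\ge1$, it is $\beta^{-2}/\sqrt{\min\{n,1+\beta^2/\tau\}}$.
\end{enumerate}

No attempt has been made to optimize $c$ and $C$. As in \cite{rantzer}, the bound \eqref{eqn:err} is a hypothesis, to be secured by excitation. Theorem~\ref{thm:lower} limits what can be deduced from \eqref{eqn:err} and \eqref{eqn:rate}. It leaves open whether the special structure of \eqref{eqn:rls} permits a larger margin.

\section{Appendix: Proofs}

\subsection{The one-step inequality}

\begin{lem}
Let $\Theta$ be stabilizable, and let a dot denote the derivative with respect to $\Theta$ in the direction $\Delta$. Then
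\begin{align}
  \pm\dot Q&\preceq2\|P\|\|\Delta\|Q,
\label{eqn:dQ}
\end{align}
and the derivative $\dot K$ of the optimal gain satisfies, for all $x$,
\begin{align}
  |\dot Kx|_R&\le\min\left\{\|P^{1/2}\Delta\|_F,\,2\|P\|\|\Delta\|\right\}|x|_P.
\label{eqn:dK}
\end{align}
\label{lem:derivative}
\end{lem}

\begin{pf}
Put $L=\begin{bmatrix}I&\bar K^\top\end{bmatrix}^\top$ and $G=L\Theta$. By \eqref{eqn:ric},
\begin{align}
  QL&=\begin{bmatrix}P\\0\end{bmatrix},&Q&=I+G^\top QG,
\label{eqn:QL}
\end{align}
so $G$ is stable. Differentiating the first identity gives $\dot P=L^\top\dot QL$ and $R\dot K=-\begin{bmatrix}0&I\end{bmatrix}\dot QL$. Hence
\begin{align}
  \dot Q&=G^\top\dot QG+\Delta^\top P\Theta+\Theta^\top P\Delta.
\label{eqn:lyap}
\end{align}
For $z_k=G^kz$ we have $\sum_k|z_k|^2=|z|_Q^2$ and $|\Theta z_k|\le|z_{k+1}|$. Therefore
\begin{align*}
  |z^\top\dot Qz|&=2\Big|\sum_{k\ge0}(\Delta z_k)^\top P\Theta z_k\Big|\le2\|P\|\|\Delta\||z|_Q^2,
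\end{align*}
which is \eqref{eqn:dQ}.

Now let $e\in\realR^m$, $y=(0,e)$ and $z=Lx$. Then $|y|_Q=|e|_R$, $|z|_Q=|x|_P$ and $e^\top R\dot Kx=-y^\top\dot Qz$. Thus \eqref{eqn:dQ} gives the second bound in \eqref{eqn:dK}. For the first, define
\begin{align*}
  Z&=yz^\top+zy^\top,&M&=\sum_{k\ge0}G^kZ(G^\top)^k.
\end{align*}
By \eqref{eqn:lyap}, $y^\top\dot Qz=\tr(\Delta^\top P\Theta M)$. Since $\Theta^\top P\Theta=Q-I$, the Cauchy--Schwarz inequality gives
\begin{align}
  (y^\top\dot Qz)^2&\le\|P^{1/2}\Delta\|_F^2\,\tr\big(M(Q-I)M\big).
\label{eqn:cs}
\end{align}
From \eqref{eqn:QL} we get $L^\top Qy=0$. Hence $z^\top Qy=0$ and $G^\top Qy=0$, and so $G^\top QZQG=0$. When $M=Z+GMG^\top$ is inserted in $\tr(QMQM)$, the cross terms therefore vanish:
\begin{align*}
  \tr(QMQM)&=\tr(QZQZ)+\tr\big((Q-I)M(Q-I)M\big).
\end{align*}
Also $\tr(QZQZ)=2|y|_Q^2|z|_Q^2$. Expanding the last trace in the display yields the identity
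\begin{align*}
  \tr\big(M(Q-I)M\big)&=|e|_R^2|x|_P^2-\tfrac12\|M\|_F^2.
\end{align*}
Insert this in \eqref{eqn:cs} and take $e=\dot Kx$.
\end{pf}

The passage from derivatives to finite errors follows the self-bounding ODE method of \cite{simchowitz}.

\begin{lem}
Let $(A,B)\in\mathcal M_\beta$, $\|\Delta\|\le\rho$ and $\delta:=2\beta^2\rho<1$. For $0\le s\le1$, the model $\Theta+s\Delta$ is stabilizable, and its solution of \eqref{eqn:ric} satisfies
\begin{align}
  (1-\delta s)Q&\preceq Q(s)\preceq(1-\delta s)^{-1}Q.
\label{eqn:sandwich}
\end{align}
The same bounds relate $P(s)$ to $P$ and $R(s)$ to $R$.
\label{lem:path}
\end{lem}

\begin{pf}
Consider an interval $[0,s^*)$, with $s^*\le1$, on which the models are stabilizable. Put $\phi(s)=\exp\int_0^s2\rho\|P(\sigma)\|\,d\sigma$. By \eqref{eqn:dQ}, $\phi^{-1}Q\preceq Q(s)\preceq\phi Q$. These inequalities pass to the Schur complement $P(s)$ and the diagonal block $R(s)$. In particular $\|P(s)\|\le\beta^2\phi$, so $\phi'\le\delta\phi^2$ and $1/\phi\ge1-\delta s$. This proves \eqref{eqn:sandwich} on the interval.

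Thus $Q(s)$ has a limit point as $s\to s^*$. It solves \eqref{eqn:ric} for $\Theta+s^*\Delta$, which is therefore stabilizable. Since stabilizability is an open property, it holds on all of $[0,1]$, and so does \eqref{eqn:sandwich}.
\end{pf}

\begin{pf*}{Proof of Theorem~\ref{thm:onestep}.}
Apply Lemma~\ref{lem:path} with $\Delta=\Delta_t$. It gives existence and uniqueness. Let $K(s)$ be the optimal gain of $\Theta+s\Delta$ and put $b=\min\{\|P^{1/2}\Delta\|_F,\delta\}$. Lemma~\ref{lem:derivative} at $\Theta+s\Delta$ gives
\begin{align*}
  |K'(s)x|_R&\le\frac{|K'(s)x|_{R(s)}}{(1-\delta s)^{1/2}}
  \le\frac{b|x|_{P(s)}}{(1-\delta s)^{3/2}}
  \le\frac{b|x|_P}{(1-\delta s)^2}.
\end{align*}
Integration yields $|(K_t-\bar K)x|_R\le b|x|_P/(1-\delta)$. Now \eqref{eqn:onestep} follows from \eqref{eqn:square} with $u=K_tx$. Finally, $\tr(\Delta^\top P\Delta)\le n\beta^2\rho^2$ because $\Delta$ has $n$ rows.
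\end{pf*}

\subsection{Stability}
Write $F_t=A+BK_t$.

\begin{lem}
Let $0<\alpha\le\kappa$. Suppose that $0\preceq X_t\preceq\kappa I$ and
\begin{align*}
  X_t&\succeq\alpha(I+K_t^\top K_t)+F_t^\top X_{t+1}F_t
\end{align*}
for $t\ge t_0$. Then the solutions of \eqref{eqn:loop} satisfy
\begin{align*}
  \|z\|&\le\alpha^{-1/2}|x_{t_0}|_{X_{t_0}}+2\kappa\alpha^{-1}\|B\epsilon+w\|.
\end{align*}
\label{lem:dissipation}
\end{lem}

\begin{pf}
Let $f=B\epsilon+w$ and $b=\sqrt{\kappa(\kappa-\alpha)}$. The assumptions give $|F_tx_t|^2_{X_{t+1}}\le(\kappa-\alpha)|z_t|^2$, and hence
\begin{align*}
  |x_{t+1}|^2_{X_{t+1}}&\le|x_t|^2_{X_t}-\alpha|z_t|^2+2b|z_t||f_t|+\kappa|f_t|^2.
\end{align*}
Summing and completing the square, we get
\begin{align*}
  (\alpha\|z\|-b\|f\|)^2&\le\alpha|x_{t_0}|^2_{X_{t_0}}+\kappa^2\|f\|^2.
\end{align*}
The claim follows since $b\le\kappa$.
\end{pf}

\begin{pf*}{Proof of Corollary~\ref{cor:gain}.}
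Condition \eqref{eqn:margin} gives $2\beta^2\rho<1$ and $\alpha>0$. In Theorem~\ref{thm:onestep} we have $\theta P\preceq\theta\beta^2I\preceq(1-\alpha)I$. Hence Lemma~\ref{lem:dissipation} applies with $X_t=P$ and $\kappa=\beta^2$.
\end{pf*}

For Theorem~\ref{thm:rate} we add to $P$ a correction of second order in the error. Given a stabilizable model $\Theta'$, let $z'_k=(x'_k,u'_k)$, $k\ge0$, be its optimal trajectory from $x'_0=x$. Define
\begin{align*}
  V(\Theta')x&:=\big(R^{1/2}(u'_k-\bar Kx'_k)\big)_{k\ge0}\in\ell_2.
\end{align*}
Here $R$ and $\bar K$ belong to the true plant, so $V(\Theta)=0$.

\begin{lem}
Let $(A,B)\in\mathcal M_\beta$ and $20\beta^2\rho\le1$. If $\Theta'$ and $\Theta''$ are within distance $\rho$ of $\Theta$, then
\begin{align*}
  \|V(\Theta')x-V(\Theta'')x\|&\le5\beta^2\|\Theta'-\Theta''\||x|_P.
\end{align*}
\label{lem:trajectory}
\end{lem}

\begin{pf}
Put $E=\Theta'-\Theta''$ and $p=\beta^2/0.9$. By Lemma~\ref{lem:path}, every model in the ball has optimal cost matrix at most $P/0.9\preceq pI$. Integrating \eqref{eqn:dQ} along the segment between the two models, with $\dot P=L^\top\dot QL$, gives $\|P'-P''\|\le2p^2\|E\|$.

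Let $y=z'-z''$, with state component $\xi$, and put $b=p\|E\|\|z''\|$. Then $\xi_0=0$ and
\begin{align*}
  \xi_{k+1}-\Theta'y_k&=Ez''_k,&\xi_{k+1}-\Theta''y_k&=E(z''_k+y_k).
\end{align*}
By \eqref{eqn:QL}, $z'_k=(P'x'_k,0)-\Theta'^\top P'x'_{k+1}$. Summation gives
\begin{align*}
  \langle y,z'\rangle&=\sum_k(\xi_{k+1}-\Theta'y_k)^\top P'x'_{k+1}.
\end{align*}
Subtract the corresponding formula for $z''$ to get
\begin{align*}
  \|y\|^2&=\sum_k(Ez''_k)^\top\big(P'\xi_{k+1}+(P'-P'')x''_{k+1}\big)\\
  &\quad-\sum_k(Ey_k)^\top P''x''_{k+1}\ \le\ 2b\|y\|+2b^2.
\end{align*}
Hence $\|y\|\le3b$.

The residual $f_k:=\xi_{k+1}-\Theta y_k$ equals $Ez''_k+(\Theta'-\Theta)y_k$, so $\beta^2\|f\|\le0.9b+0.15b$. Apply \eqref{eqn:square} to $y_k$ and sum:
\begin{align*}
  &\|V(\Theta')x-V(\Theta'')x\|^2\\
  &=\|y\|^2+\sum_k\left(|\xi_{k+1}-f_k|_P^2-|\xi_{k+1}|_P^2\right)\\
  &\le\left(\|y\|+\beta^2\|f\|\right)^2\le(4.05\,b)^2.
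\end{align*}
Since $\|z''\|=|x|_{P''}$, we have $b\le0.9^{-3/2}\beta^2\|E\||x|_P$. The claim follows from $4.05\cdot0.9^{-3/2}<5$.
\end{pf}

\begin{pf*}{Proof of Theorem~\ref{thm:rate}.}
Define $Y_t\succeq0$ by $|x|_{Y_t}=\|V(\Theta_t)x\|$ and put $X_t=P+Y_t$. Lemma~\ref{lem:trajectory} gives
\begin{align*}
  |x|_{Y_t}&\le5\beta^2\rho|x|_P,&
  \big||x|_{Y_{t+1}}-|x|_{Y_t}\big|&\le5\beta^2\nu|x|_P.
\end{align*}
Consequently
\begin{align}
  Y_t&\preceq\tfrac1{16}P,&X_{t+1}-X_t&\preceq50\beta^4\rho\nu P\preceq\tfrac12\beta^{-2}P.
\label{eqn:Y}
\end{align}
Fix $x$, and let $z=(x,K_tx)$ and $q=|(K_t-\bar K)x|_R^2$. By \eqref{eqn:square} and the definition of $Y_t$,
\begin{align*}
  |F_tx|_P^2&=|x|_P^2-|z|^2+q,&|\Theta_tz|_{Y_t}^2&=|x|_{Y_t}^2-q.
\end{align*}
Since $F_tx=\Theta_tz-\Delta_tz$, it follows that
\begin{align*}
  |F_tx|^2_{X_t}&\le|x|^2_{X_t}-|z|^2+2|x|_{Y_t}|\Delta_tz|_{Y_t}+|\Delta_tz|_{Y_t}^2\\
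  &\le|x|^2_{X_t}-\left(1-\tfrac1{16}\beta^2\rho(2+\rho)\right)|z|^2\\
  &\le|x|^2_{X_t}-0.99|z|^2.
\end{align*}
In particular $|F_tx|_P^2\le\frac{17}{16}\beta^2|z|^2$, so \eqref{eqn:Y} gives
\begin{align*}
  |F_tx|^2_{X_{t+1}}&\le|x|^2_{X_t}-\left(0.99-\tfrac{17}{32}\right)|z|^2.
\end{align*}
Apply Lemma~\ref{lem:dissipation} with $\alpha=0.45$ and $\kappa=\frac{17}{16}\beta^2$.
\end{pf*}

\subsection{Lower bounds}
The main example consists of $d$ lightly damped oscillators with a common scalar input. The estimates are wrong only about the damping. The errors are timed so that the effects of all $d$ modes on the input have the same sign.

Let $0<\eta\le1/2$, let $d\ge2$ be a power of two and let $N>2d$ be an integer. Put
\begin{align*}
  \omega&=2\pi/N,&\gamma&=\eta/N,&a&=1-\gamma.
\end{align*}
Identify $\realR^{2d}$ with $\mathbb C^d$, equipped with the real part of the usual inner product. The input is real. With $U=\diag(e^{ij\omega})_{j=1}^d$, define
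\begin{align*}
  A&=aU,&B&=\eta\gamma(1,\dots,1),&A_h&=A-\gamma\diag(h)U
\end{align*}
for $h\in\realR^d$ with $|h|_\infty\le\eta$. The model $(A_h,B)$ is stable and has error $\gamma|h|_\infty$. Let $K(h)$ be its optimal gain, so that $K(0)=\bar K$.

The weights
\begin{align*}
  \pi_k&:=N\gamma a^k/(1-a^N),&0&\le k<N,
\end{align*}
have mean one. Since $a^N\ge1-\eta$, they satisfy $|\pi_k-1|\le2\eta$, and in particular $\pi_k\le2$. Until $\eta$ is fixed, the constants in $O(\cdot)$ are independent of $\eta$, $d$ and $N$.

\begin{lem}
For this plant, $Q\preceq\gamma^{-1}I$, $R\le2$ and $\|\bar K\|\le\eta\sqrt d$. The derivative of $K(h)$ in a direction $g\in\realR^d$ satisfies, uniformly for $|h|_\infty\le\eta$,
\begin{align}
  \partial_gK(h)x&=\mu\eta\sum_{j=1}^d[g]_j\re[Ux]_j+O\big(\eta^2\sqrt d\,|g|_\infty|x|\big),
\label{eqn:dKh}
\end{align}
where $\mu=(1+a^2)/(1+a)^2\in[\frac12,1]$.
\label{lem:oscillators}
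\end{lem}

\begin{pf}
The zero input shows that $P\preceq(1-a^2)^{-1}I\preceq\gamma^{-1}I$. Together with $\|\Theta\|^2\le a^2+\eta^2\gamma^2d\le1-\gamma$ and $|B|^2\le\gamma$, this gives the bounds on $Q$ and $R$.

Let $S$ be the unit delay on $\ell_2$ and define
\begin{align*}
  \mathcal Ox&=(A^kx)_{k\ge0},&\mathcal T&=(I-AS)^{-1}SB,\\
  p&=(0,B,AB,\dots),&J_h&=\gamma(I-AS)^{-1}\diag(h)US.
\end{align*}
Then $\|\mathcal O\|\le\gamma^{-1/2}$, $\|p\|\le\eta\sqrt{d\gamma}$ and $\|J_h\|\le|h|_\infty$. For $|\zeta|=a$, we have
\begin{align*}
  \frac1{1-\zeta e^{ij\omega}}&=\frac1{1-\zeta^N}\sum_{k=0}^{N-1}\zeta^ke^{ijk\omega}.
\end{align*}
Parseval's identity in the index $j$ therefore gives
\begin{align*}
  \|\mathcal T\|^2&\le\sup_{|\zeta|=a}\sum_{j=1}^N\frac{\eta^2\gamma^2}{|1-\zeta e^{ij\omega}|^2}
  \le\frac{\eta^2}N\sum_{k=0}^{N-1}\pi_k^2\le4\eta^2.
\end{align*}

The state sequence of $(A_h,B)$ with initial state $x$ and input $u$ is $(I+J_h)^{-1}(\mathcal Ox+\mathcal Tu)$. By least squares, the optimal input is $-\mathcal T^*W_h^{-1}\mathcal Ox$, where
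\begin{align*}
  W_h&=(I+J_h)(I+J_h)^*+\mathcal T\mathcal T^*.
\end{align*}
Its first entry is $K(h)x=-\langle p,W_h^{-1}\mathcal Ox\rangle$. As $W_0\succeq I$, we get $\|\bar K\|\le\|p\|\|\mathcal O\|\le\eta\sqrt d$.

Moreover $W_h\succeq I/4$ and $W_h=I+O(\eta)$, so $W_h^{-1}=I+O(\eta)$. Also $\partial_gW_h=J_g+J_g^*+O(\eta|g|_\infty)$. Hence
\begin{align*}
  \partial_gK(h)x&=\langle p,(J_g+J_g^*)\mathcal Ox\rangle+O\big(\eta^2\sqrt d\,|g|_\infty|x|\big).
\end{align*}
To evaluate the first term, put $a_j=a-\gamma[h]_j$. The sequences $(I+J_h)^{-1}p$ and $(I+J_h)^{-1}\mathcal Ox$ equal $(0,B,A_hB,\dots)$ and $(x,A_hx,\dots)$. Their inner product is thus
\begin{align*}
  \eta\gamma\sum_{j=1}^d\frac{a_j}{1-a_j^2}\re[Ux]_j.
\end{align*}
Differentiating at $h=0$, and using $1-a^2=\gamma(1+a)$, we obtain $\langle p,(J_g+J_g^*)\mathcal Ox\rangle=\mu\eta\sum_j[g]_j\re[Ux]_j$.
\end{pf}

\begin{lem}
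For every sufficiently small $\eta$ there is a constant $C_\eta$ with the following property. If $d\ge3200\eta^{-6}$, there is an $N$-periodic sequence $h_t$ with $|h_t|_\infty\le\eta$ and
\begin{align*}
  |h_t|_\infty&\le C_\eta/\sqrt d,&|h_{t+1}-h_t|_\infty&\le C_\eta\sqrt d/N,
\end{align*}
such that $x_{t+1}=(A+BK(h_t))x_t$ has a nonzero periodic solution.
\label{lem:periodic}
\end{lem}

\begin{pf}
We first choose the solution, and then the estimates that produce it. For an $N$-periodic sequence $u$, write
\begin{align*}
  \|u\|_N^2&=\frac1N\sum_{t=0}^{N-1}|u_t|^2,&\hat u_j&=\frac1N\sum_{t=0}^{N-1}u_te^{-ij\omega t}.
\end{align*}

\emph{Step 1: Periodic responses.} For any real $N$-periodic input, the periodic solution of $x_{t+1}=Ax_t+Bu_t$ is
\begin{align}
  [x_t]_j&=\frac\eta N\sum_{k=0}^{N-1}\pi_ke^{ijk\omega}u_{t-1-k}.
\label{eqn:periodic}
\end{align}
Bessel's inequality, used with the weights $\pi_k$ and then with $\pi_k-1$, gives
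\begin{align}
  |x_t|&\le2\eta\|u\|_N,\label{eqn:bessel1}\\
  \left|Ux_t-\eta\big(\hat u_je^{ij\omega t}\big)_{j=1}^d\right|&\le2\eta^2\|u\|_N.\label{eqn:bessel2}
\end{align}

\emph{Step 2: A trajectory spread over all modes.} As $d$ is a power of two, the Rudin--Shapiro construction \cite{rudin} gives signs $\sigma_j=\pm1$ such that $|\sum_{j=1}^d\sigma_je^{ij\vartheta}|\le\sqrt{2d}$ for all real $\vartheta$. Put
\begin{align*}
  v_t&=\frac1{\sqrt d}\sum_{j=1}^d\sigma_j\cos(j\omega t).
\end{align*}
Then $|v_t|\le\sqrt2$. Bernstein's inequality, $\max|f'|\le d\max|f|$ for trigonometric polynomials of degree $d$, gives $|v_{t+1}-v_t|\le\sqrt2\,d\omega$. Since $N>2d$, the nonzero Fourier coefficients are $\hat v_{\pm j}=\sigma_j/(2\sqrt d)$ for $1\le j\le d$.

From now on, $x$ is the periodic solution obtained with $u_t=\bar Kx_t+v_t$. Regard $x_t$ for a moment as a real vector, with Fourier coefficients $\hat x_j\in\mathbb C^{2d}$. Then $A\hat x_j+B\hat u_j=e^{ij\omega}\hat x_j$, so the Hermitian version of \eqref{eqn:square} gives
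\begin{align*}
  |\hat x_j|^2+|\hat u_j|^2&=R|\hat v_j|^2\le2|\hat v_j|^2.
\end{align*}
This is the discrete-time form of Kalman's return difference identity \cite{kalman}. It shows that $\|u\|_N\le1$ and $|\hat u_j|\le d^{-1/2}$, and that $u$ contains no frequency above $d\omega$. Apply \eqref{eqn:bessel1} to $u_t$ and to $u_{t+1}-u_t$ to get
\begin{align}
  |x_t|&\le2\eta,&|x_{t+1}-x_t|&\le2\eta d\omega.
\label{eqn:xbound}
\end{align}

By \eqref{eqn:periodic}, $\bar Kx_t=\frac1N\sum_kq_ku_{t-1-k}$ with real coefficients $q_k$ that do not depend on the input. Since \eqref{eqn:bessel1} holds for every periodic input, $\|q\|_N\le2\eta\|\bar K\|\le2\eta^2\sqrt d$. Parseval's identity now gives
\begin{align*}
  \|u-v\|_N&=\|\bar Kx\|_N\le\|q\|_N\max_j|\hat u_j|\le2\eta^2.
\end{align*}
Together with \eqref{eqn:bessel2}, this shows that for all $t$
\begin{align}
  \Big|Ux_t-\frac\eta{2\sqrt d}\big(\sigma_je^{ij\omega t}\big)_{j=1}^d\Big|&\le2\eta^2+2\eta^3\le3\eta^2.
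\label{eqn:flat}
\end{align}

\emph{Step 3: The estimates.} Let $g_t=(\sigma_j\cos(j\omega t))_{j=1}^d$ and
\begin{align*}
  \psi_t(s)&=\big(K(sg_t)-\bar K\big)x_t,&|s|&\le\eta.
\end{align*}
By \eqref{eqn:dKh}, \eqref{eqn:xbound} and \eqref{eqn:flat},
\begin{align*}
  \psi_t'(s)&=\frac{\mu\eta^2}{2\sqrt d}\sum_{j=1}^d\cos^2(j\omega t)+O\big(\eta^3\sqrt d\big).
\end{align*}
The elementary bound $\cos^2\vartheta+\cos^22\vartheta\ge7/16$ gives
\begin{align*}
  \sum_{j=1}^d\cos^2j\vartheta&\ge\frac12\sum_{j=1}^{d/2}\left(\cos^2j\vartheta+\cos^22j\vartheta\right)\ge\frac{7d}{64}.
\end{align*}
Since $7/256>1/40$, for all $\eta$ below an absolute constant we have
\begin{align}
  \psi_t'(s)&\ge\eta^2\sqrt d/40.
\label{eqn:monotone}
\end{align}
In particular $x_t\ne0$. Fix such an $\eta$, and let the constants in $O(\cdot)$ depend on it from here on.

We have $\psi_t(0)=0$, and the assumption on $d$ gives $\pm\psi_t(\pm\eta)\ge\sqrt2\ge|v_t|$. So there is a unique $s_t\in[-\eta,\eta]$ with $\psi_t(s_t)=v_t$, and $s_t=O(d^{-1/2})$. The sequence $h_t:=s_tg_t$ is periodic and satisfies
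\begin{align*}
  K(h_t)x_t&=\bar Kx_t+v_t=u_t.
\end{align*}
Thus $x$ is the required solution.

\emph{Step 4: The rate.} By \eqref{eqn:dKh}, $\|K(h)-K(h')\|=O(\sqrt d\,|h-h'|_\infty)$. Using $|g_{t+1}-g_t|_\infty\le d\omega$ and \eqref{eqn:xbound}, we get
\begin{align*}
  \psi_{t+1}(s_t)-\psi_t(s_t)&=O\big(\sqrt d\,|s_t|\,d\omega\big)=O(d\omega).
\end{align*}
Also $v_{t+1}-v_t=O(d\omega)$, so $\psi_{t+1}(s_{t+1})-\psi_{t+1}(s_t)=O(d\omega)$. By \eqref{eqn:monotone}, $s_{t+1}-s_t=O(\sqrt d\,\omega)$. Hence
\begin{align*}
  |h_{t+1}-h_t|_\infty&\le|s_{t+1}-s_t|+|s_t|d\omega=O\big(\sqrt d/N\big),
\end{align*}
as claimed.
\end{pf}

\begin{pf*}{Proof of Theorem~\ref{thm:lower}.}
An example can be extended to larger $n$ and $m$ by padding the plant and the estimates with zeros. This pads the gains with zeros and $Q$ with an identity block. Any estimate has the form $\hat\Sigma_t\Sigma_t^{-1}$, with $\Sigma_t=I$.

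Fix $\eta$ so small that Lemma~\ref{lem:periodic} applies and that the error term in \eqref{eqn:dKh} is at most $\frac14\eta\sqrt d\,|g|_\infty|x|$. Whenever the oscillators are used, take $N=\lfloor\eta\beta^2\rfloor$. Then $\beta^{-2}\le\gamma\le2\beta^{-2}$, and the plant is in $\mathcal M_\beta$ by Lemma~\ref{lem:oscillators}.

(i) By \eqref{eqn:square}, the least $\theta$ in \eqref{eqn:onestep} is the maximum of $|(K_t-\bar K)x|_R^2/|x|_P^2$ over $x\ne0$.

Consider first the scalar plant $A=\sqrt{1-\beta^{-2}}$, $B=0$, for which $Q=\diag(\beta^2,1)$ and $\bar K=0$. The estimate $(A,b)$ with $0<b\le\rho$ has gain $-Abp/(1+b^2p)$, where $p$ is its optimal cost coefficient. Lemma~\ref{lem:path} gives $p\ge(1-2\beta^2b)\beta^2$, and the zero input gives $p\le\beta^2$. Hence
\begin{align}
  \theta&\ge(1-\beta^{-2})\left(\frac{1-2\beta^2b}{1+\beta^2b^2}\right)^2\beta^2b^2.
\label{eqn:scalar}
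\end{align}
Here $\beta^2b^2=\tr(\Delta_t^\top P\Delta_t)$, and its coefficient tends to one if first $b\to0$ and then $\beta\to\infty$. For $b=\rho/2$ and $\beta\ge2$ we get $\theta\ge\beta^2\rho^2/100$. This proves (i) when $\min\{n,\beta^2\}<8/\eta$.

Otherwise, use the oscillators with $d$ the largest power of two not exceeding $\frac14\eta\min\{n,\beta^2\}$. Then $d\ge2$, $2d\le n$ and $N\ge4d$. Take $h=s(1,\dots,1)$ with
\begin{align*}
  s&=\min\{\eta,\rho/\gamma\}\ge\eta\beta^2\rho,
\end{align*}
and choose $x$ with $Ux=(1,\dots,1)$. The error is at most $\rho$. Integration of \eqref{eqn:dKh} gives $(K(h)-\bar K)x\ge\eta ds/4$, while $|x|_P^2\le\beta^2d$. Thus $\theta\ge\eta^4\beta^2\rho^2d/16$. As $d\ge\frac18\eta\min\{n,\beta^2\}$, this proves (i).

(ii) Choose scalars $0\le A<\sqrt{1-\beta^{-2}}$ and $\hat A>1$ with $\hat A-A<\rho$. For $B=0$ we have $Q\prec\beta^2I$. Hence, for small $B>0$, the plant is in $\mathcal M_\beta$ and all estimates $(\hat A,\hat B)$ with $0\le\hat B\le B$ satisfy \eqref{eqn:err}. The estimate with $\hat B=0$ is not stabilizable. For $\hat B>0$, the optimal gain satisfies $|\hat A+\hat BK|<1$, so $|K|>(\hat A-1)/\hat B$. Thus $|A+BK|>1$ when $\hat B$ is small.

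(iii) If $\beta^2\rho>1$, then (ii) provides a constant sequence of estimates. Assume therefore that $\beta^2\rho\le1$. By Lemma~\ref{lem:periodic}, there is an absolute constant $C_1$, which we take with $C_1^2\ge3200\eta^{-6}$, such that the estimates $(A_{h_t},B)$ satisfy
\begin{align}
  \|\Delta_t\|&\le\frac{C_1}{\beta^2\sqrt d},&\|\Theta_{t+1}-\Theta_t\|&\le\frac{C_1\sqrt d}{\beta^4}
\label{eqn:final}
\end{align}
for every power of two $d$ with $C_1^2\le d<N/2$. Put $C=8C_1^2/\eta$. Since $C>1$, the assumption $\Gamma\ge C$ means that
\begin{align*}
  \beta^4\rho^2\min\{n,\beta^2\}&\ge C,&\beta^6\rho\nu&\ge C.
\end{align*}
Let $d$ be the power of two with $C_1^2\le\beta^4\rho^2d<2C_1^2$. Then $C_1^2\le d\le\frac14\eta\min\{n,\beta^2\}$, so $2d\le n$ and $N\ge4d$. The first bound in \eqref{eqn:final} is at most $\rho$. The second is at most $\sqrt2\,C_1^2/(\beta^6\rho)\le\nu$. The nonzero periodic solution of Lemma~\ref{lem:periodic} completes the proof.
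\end{pf*}

\end{document}
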